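# DIMENSIONALITY REDUCTION WITHOUT SMOOTHNESS: OPTIMAL RATES OF CONVERGENCE FOR HIERARCHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Let $Z_1,\dots,Z_L$ be $[0,1]$-valued random variables, some of which may be hidden. Suppose that their density relative to an unknown product measure is a product of functions of specified sets of variables and is bounded in $L_q$ norm. Neither continuity nor positivity is assumed. The minimax rate for estimating the distribution of the observed variables, in the norm dual to the Hölder class of order $\gamma$, is determined up to a logarithmic factor for every such model, every $q>1$ and every $\gamma>0$. Its exponent is an explicit function of the distances in the interaction graph. For bounded densities and the Wasserstein distance, the rate is $n^{-1/d}$ when the interaction order $d$ is at least four. For lower orders it depends on the graph: it is $n^{-1/3}$ for long Markov chains, $n^{-2/7}$ for the square lattice and $n^{-7/18}$ for long hidden Markov models. One spline estimate attains all these rates without knowledge of the model.

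*AMS subject classifications.* Primary 62G05; secondary 62G20, 62H22.

*Key words and phrases.* Interactions, log-linear model, Markov random field, hidden variables, tensor product splines, Wasserstein distance, minimax rate.

## 1. Introduction.

A standard way to make a multivariate distribution estimable is to leave out its high-order interactions. For continuous variables, the basic justification is due to Stone (1994). If the log-density is a sum of $p$-smooth functions of at most $d$ variables each, with $p>d/2$, then it can be estimated at the $L_2$ rate $n^{-p/(2p+d)}$, whatever the total number of variables. Two assumptions are at work here, one about structure and one about smoothness. We determine what the structure achieves when the smoothness is taken away.

The issue is already visible with three variables. Let $f$ be a density on $[0,1]^3$ of the form

$$\log f(y_1,y_2,y_3)=\varphi_{12}(y_1,y_2)+\varphi_{23}(y_2,y_3),\tag{1.1}$$

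where nothing is known about the components except a bound on their size. Then $f$ has no uniformly consistent estimate in $L_1$, but the distribution can still be estimated in Wasserstein distance. The empirical distribution does so at the trivariate rate $n^{-1/3}$. Stone's theorem suggests that (1.1) should improve this to the bivariate rate, which is $n^{-1/2}$ up to a logarithm. The optimal rate turns out to be $n^{-3/8}$.

To see why something new happens, group each variable into $K$ intervals. The position $t$ of the second variable within its interval becomes a hidden variable, and the cell probabilities take the form

$$p_{ijk}=\int_0^1 a_{ij}(t)\,b_{jk}(t)\,dt.\tag{1.2}$$

However large $K$ is, this table can be far from the log-linear model corresponding to (1.1). Some structure nevertheless survives. Replacing the integral by an average over $r$ values of $t$ causes an error of order $r^{-1/2}$ and leaves about $rK^2$ parameters. In a larger model, each variable has its own value of $r$. The number of parameters that actually affect the table is then limited by the separating sets of the graph, and this is how the graph enters the rate.

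For the general formulation, let $\mathbf Z=(Z_1,\dots,Z_L)$ take values in $[0,1]^L$ and set $\mathbf Y=(Z_1,\dots,Z_N)$, where $1\le N\le L$. The indices $l\le N$ are called *observed* and the others *hidden*. The distribution $P$ of $\mathbf Y$ is to be estimated from independent copies $\mathbf Y_1,\dots,\mathbf Y_n$, where $n\ge2$.

A *hierarchical model* is a collection $\mathcal S$ of nonempty subsets of $\{1,\dots,L\}$ that contains all singletons and all nonempty subsets of its members. Its *interaction graph* joins $l$ and $l'$ when $\{l,l'\}\in\mathcal S$. Let $\rho(s,l)$ be the graph distance from the set $s$ to $l$, so that $\rho(s,l)=0$ for $l\in s$. Let $d$ be the largest number of observed indices in a member of $\mathcal S$. We write $\mathbf z_s=(z_l)_{l\in s}$.

Given $\gamma>0$, let $k$ be the largest integer less than $\gamma$. Let $\Psi_\gamma$ consist of the functions on $[0,1]^N$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1 and whose derivatives of order $k$ are Hölder continuous with exponent $\gamma-k$ and constant 1. For a finite signed measure $\nu$, set

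$$\|\nu\|_{-\gamma}=\sup_{\psi\in\Psi_\gamma}\int\psi\,d\nu ,$$

and let $\|\nu\|$ be its total variation norm. An integrable function $g$ is identified with the measure $g\,d\mathbf y$, so that $\|g\|=\int|g|$. By Kantorovich duality, the Wasserstein distance of order one between two distributions $P$ and $P'$ lies between $\|P-P'\|_{-1}$ and $\sqrt N\|P-P'\|_{-1}$.

Our estimates are built from splines. Fix an integer $m\ge0$, let $K\in\{1,2,4,\dots\}$, and partition $[0,1]$ into consecutive intervals $I_1,\dots,I_K$ of equal length. Let $G_K$ be the $N$-fold tensor product of the space of piecewise polynomials of degree $m$ on this partition, with no continuity constraints.

Given positive integers $\mathbf r=(r_1,\dots,r_L)$, let $x_l=(k_l,t_l)$ range over $\{1,\dots,K\}\times\{1,\dots,r_l\}$ if $l$ is observed and over $\{1\}\times\{1,\dots,r_l\}$ if $l$ is hidden. Let $V_K(\mathbf r)\subset G_K$ consist of the functions

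$$g(\mathbf y)=\sum_{x_1,\dots,x_L}\ \prod_{s\in\mathcal S}b_s(\mathbf x_s)\prod_{l\le N}w_{l,x_l}(y_l).\tag{1.3}$$

Here the $b_s$ are arbitrary real arrays, and $w_{l,x_l}$ is an arbitrary polynomial of degree at most $m$ on $I_{k_l}$, extended by zero. Formula (1.3) is the general form of the approximation to (1.2) described above.

## 2. Statement and discussion of results.

Fix a hierarchical model $\mathcal S$ and numbers $1<q\le\infty$ and $M>1$.

**CONDITION 1.** Relative to some product $\mu=\mu_1\times\cdots\times\mu_L$ of probability measures on $[0,1]$, the vector $\mathbf Z$ has a density $f(\mathbf z)=\prod_{s\in\mathcal S}a_s(\mathbf z_s)$, where the $a_s$ are finite nonnegative Borel functions.

**CONDITION 2.** The norm of $f$ in $L_q(\mu)$ is at most $M$.

Let $\mathcal P$ be the set of distributions of $\mathbf Y$ that arise under these conditions. The measure $\mu$ is unknown, so the variables may be categorical, continuous or singular. The factors may vanish and need not be bounded. When $\mu$ is the product of the marginal distributions and $q=2$, Condition 2 says that Pearson's mean square contingency is at most $M^2-1$.

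Set

$$\lambda=\min\Big(1,\,2-\frac2q\Big),\qquad \tau=\frac{\lambda}{2+2\lambda},\qquad \omega(s,l)=1+\lambda\rho(s,l).$$

Thus $\lambda=1$ and $\tau=1/4$ for all $q\ge2$. Call $(s,A)$ *admissible* if $s\in\mathcal S$ and $A$ is a nonempty set of observed indices at finite distance from $s$. Define

$$\theta=\max_{(s,A)\text{ admissible}}\frac{(\#(A)-2\gamma)_+}{\sum_{l\in A}\omega(s,l)},\qquad \alpha=\frac{1-\theta}{2}.\tag{2.1}$$

Equivalently, $\theta$ is the smallest $t\ge0$ such that

$$\sum_l\,[1-t\,\omega(s,l)]_+\le2\gamma\quad\text{for all }s\in\mathcal S,\tag{2.2}$$

where the sum is over the observed $l$ at finite distance from $s$.

Throughout, $C$ and $c$ denote positive constants that depend at most on $L,m,q,M$ and $\gamma$.

**THEOREM 2.1.** *There is a spline estimate $\hat f$, constructed from the sample, $L$ and $m$ alone, with the following property. For all $\mathcal S$, $q$, $M$ and $\gamma\le m+1$, and for every distribution $P$ of $\mathbf Y$,*

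$$E\|\hat f-P\|_{-\gamma}\le C(\log n)^{L+1}n^{-\alpha}+C\inf_{P'\in\mathcal P}\|P-P'\|.$$

*The logarithmic factor can be omitted in either of the following cases:*

(i) $\gamma<d\tau$;

(ii) *$d\tau<\gamma<N/2$, and some $s\in\mathcal S$ with $d$ observed members is within distance one of every observed index.*

The last term vanishes when the model is correct. If a probability distribution is required, $\hat f$ can be replaced by a nearest one in $\|\cdot\|_{-\gamma}$, which at most doubles the error.

**THEOREM 2.2.** *Every estimate $\hat P$ satisfies*

$$\sup_{P\in\mathcal P}E\|\hat P-P\|_{-\gamma}\ge c\,n^{-\alpha}.$$

*This remains true if it is known that $\mu$ is Lebesgue measure, that $f\ge1/M$ and, when $q\ge2$, that $f\le M$.*

Thus $\alpha$ is the minimax exponent. It has a positive lower bound that does not involve the number of variables.

**COROLLARY 2.1.** *Always $\alpha\ge\min(\gamma/d,\tau)$. If $\gamma\le d\tau$, then $\alpha=\gamma/d$.*

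PROOF. For $t=\max\{1-2\gamma/d,\,1/(1+\lambda)\}$, only members of $s$ contribute to the sum in (2.2), and that sum is at most $d(1-t)\le2\gamma$. Hence $\theta\le t$. Taking $A\subset s$ with $\#(A)=d$ in (2.1) gives $\theta\ge1-2\gamma/d$. □

**COROLLARY 2.2.** *Consider the Wasserstein distance $(\gamma=1)$, and let $q\ge2$. If $d\ge4$, then $\alpha=1/d$. If $d=2$ and no variable is hidden, then*

$$\alpha=\frac{b}{4b-4},$$

*where $b$ is the largest number of vertices within distance one of an edge, its endpoints included.*

PROOF. The first statement follows from Corollary 2.1. For the second, set $t=(b-2)/(2b-2)$. It suffices to check (2.2) when $s$ is an edge. The vertices within distance one of $s$ contribute at most $2(1-t)+(b-2)(1-2t)=2$, with equality for some $s$. If there is a vertex at distance two, then the graph contains a path on four vertices. In that case $b\ge4$ and $t\ge1/3$, so the more distant vertices contribute nothing. Hence $\theta=t$. □

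The following Wasserstein exponents, for $q\ge2$, are read off from Corollary 2.2 or from (2.2).

| Model | $\alpha$ |
|---|---|
| Markov chain, $N=3$ | $3/8$ |
| Markov chain, $N\ge4$ | $1/3$ |
| Nearest neighbor field on a grid of size at least $4\times4$ | $2/7$ |
| Hidden Markov model with arbitrary state space, $N\ge6$ | $7/18$ |
| Mixture of product distributions, $N\ge3$ | $(N+1)/(4N-2)$ |
| All two-factor interactions, $N\ge3$ | $N/(4N-4)$ |
| All three-factor interactions, $N\ge3$ | $(N-1)/(4N-6)$ |

In the first row and the last three, case (ii) of Theorem 2.1 applies, so the rate is exact. For the hidden Markov model, the maximum in (2.1) is attained at a pair of consecutive hidden states, with weights $2,2,3,3,4,4$.

Larger values of $\gamma$ bring in more distant parts of the graph. For example, if $q\ge2$ and $2\gamma$ is an integer, a Markov chain with $N\ge4\gamma$ has $\alpha=\gamma/(2\gamma+1)$.

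Condition 2 cannot be dropped. If the graph is connected and $q\downarrow1$, then $\alpha$ tends to $\min(\gamma/N,1/2)$, the exponent for an arbitrary distribution on $[0,1]^N$.

Directed models are covered as well.

**COROLLARY 2.3.** *Let $N=L$ and $q\ge2$. Given a directed acyclic graph, let $\mathcal S$ be generated by the sets consisting of a vertex and its parents. Then Theorem 2.2 remains true when $\mathcal P$ is restricted to Bayesian networks on that graph. Hence $\alpha$ is also the minimax exponent for this class.*

Behind these results is a statement about contingency tables of each fixed size. Set

$$D(K,n)=\max\Big\{\prod_{l\in A}K_l:\ (s,A)\text{ admissible},\ K_l\in[1,K],\ \prod_{l\in A}K_l^{\omega(s,l)}\le n\Big\}.\tag{2.3}$$

Then $1\le D(K,n)\le n$. By (2.2), $\prod_{l\in A}K_l^{1-\theta\omega(s,l)}\le K^{2\gamma}$, and therefore

$$D(K,n)\le K^{2\gamma}n^{\theta}.\tag{2.4}$$

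**THEOREM 2.3.** *Let $K\ge2$. The minimax risk over $\mathcal P$ for estimating the probabilities of the $K^N$ cubes $I_{k_1}\times\cdots\times I_{k_N}$, with the sum of absolute errors as loss, lies between*

$$c\sqrt{D(K,n)/n}\quad\text{and}\quad C(\log n)^L\sqrt{D(K,n)/n}.$$

The upper bounds are proved in Sections 3 and 4, and the lower bounds in Section 5.

The rate $n^{-1/N}$, $N\ge3$, for the empirical distribution goes back to Dudley (1969). Liang (2021) and Niles-Weed and Berthet (2022) obtained faster rates for smooth densities, and we follow them in summing errors over resolutions. Following Stone (1994), density estimation under a factorization or Markov property has been studied by Bos and Schmidt-Hieber (2024) and by Vandermeulen, Tai and Aragam (2024a, b), in each case under Lipschitz or Hölder conditions.

The closest earlier work is that of Bartl and Eckstein (2025). They showed that for many directed graphs, including chains and trees, the graphical structure alone does not improve on the Wasserstein rate $n^{-1/N}$. They obtained rates governed by a local dimension by imposing Lipschitz conditions on the transition kernels. Theorem 2.1 shows that an integrability condition can take the place of continuity. We know of no earlier improvement on the unstructured rate for the classes considered here when the graph is connected.

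Several ingredients of the proofs are borrowed. The fact that substituting values for coordinates preserves a hierarchical model is used in Lemma 4.1 of Stone (1994). Our approximation scheme applies Maurey's sampling argument [Pisier (1981)] and the sparse grids of Smolyak (1963), combined as in the multi-index Monte Carlo method of Haji-Ali, Nobile and Tempone (2016). Geiger, Heckerman and Meek (1996) used the rank of the Jacobian as the dimension of a hidden variable model. Khavari and Rabusseau (2021) and Zhang and Kileel (2023) bounded the complexity of tensor networks and polynomial images by counting parameters, which would be too crude here. The minimum distance method is that of Yatracos (1985).

In the lower bound, we conceal information in the fine digits of a variable. This device appears in Shah and Peters (2020), and a related one in Bartl and Eckstein (2025). The new point is its exact cost under Condition 2.

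Our results have three limitations. A logarithmic gap remains outside cases (i) and (ii). The constants depend on $L$ and $M$, and in typical random fields $M$ grows exponentially with $L$. Finally, the estimate involves nonconvex minimization, and we do not offer an efficient algorithm.

## 3. Spline approximation.

Lemma 3.1 shows that the spline projection of a member of $\mathcal P$ is close to a sum of functions (1.3) in which the *product* $r_1\cdots r_L$ is small. Lemmas 3.2 and 3.3 convert a bound on this product into a bound on the effective number of parameters.

Let $p_0,\dots,p_m$ be the orthonormal Legendre polynomials on $[0,1]$. Set

$$\kappa(y,x)=\sum_{i=0}^m p_i(Ky-k+1)\,p_i(Kx-k+1),\qquad x,y\in I_k,$$

and set $\kappa(y,x)=0$ when $x$ and $y$ lie in different intervals. Then $|\kappa|\le(m+1)^2$. Write $\kappa(\mathbf y,\mathbf x)=\prod_{l\le N}\kappa(y_l,x_l)$, and define

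$$\Pi_K\nu(\mathbf y)=K^N\int\kappa(\mathbf y,\mathbf x)\,\nu(d\mathbf x).$$

On square integrable functions, $\Pi_K$ is the orthogonal projection onto $G_K$. For bounded $\psi$,

$$\|\Pi_K\nu\|\le C\|\nu\|,\qquad \int\psi\,\Pi_K\nu\,d\mathbf y=\int\Pi_K\psi\,d\nu.\tag{3.1}$$

For an $L$-tuple $\mathbf j$ of nonnegative integers, set $|\mathbf j|=\sum_lj_l$ and $2^{\mathbf j}=(2^{j_1},\dots,2^{j_L})$. Let $V_{K,J}$ be the set of sums $\sum_{|\mathbf j|\le J}g_{\mathbf j}$ with $g_{\mathbf j}\in V_K(2^{\mathbf j})$. Let $V'_{K,R}$ be the set of sums of $R$ members of $V_K(1,\dots,1)$. Each $V_K(\mathbf r)$ is closed under multiplication by real numbers.

**LEMMA 3.1.** *If $P\in\mathcal P$, then*

$$\inf_{g\in V_{K,J}}\|g-\Pi_KP\|\le C(J+1)^{L-1}2^{-\lambda J/2},\qquad \inf_{g\in V'_{K,R}}\|g-\Pi_KP\|\le CR^{-\lambda/2}.$$

PROOF. We may assume that $q\le2$, so that $\lambda/2=(q-1)/q$.

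For observed $l$, let $U_{l,k,t}$, $t\ge1$, have distribution $\mu_l(\cdot\mid I_k)$, and let $\bar\mu_l$ have Lebesgue density $K\mu_l(I_k)$ on $I_k$. (Intervals with $\mu_l(I_k)=0$ receive weight zero below, and their points may be chosen arbitrarily.) For hidden $l$, use the same notation with the single interval $[0,1]$, the kernel $\kappa=1$ and $\bar\mu_l$ equal to Lebesgue measure. Take all the $U_{l,k,t}$ to be independent.

For a function $h$ of one variable, set

$$Q_{l,j}h(y)=2^{-j}\sum_{t=1}^{2^j}\kappa(y,U_{l,k,t})\,h(U_{l,k,t}),\qquad y\in I_k,$$

and $Q_{l,\infty}h=EQ_{l,0}h$. Jensen's inequality gives

$$E\int|Q_{l,j}h|^q\,d\bar\mu_l\le C\int|h|^q\,d\mu_l,\qquad 0\le j\le\infty.\tag{3.2}$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum X_t|^q\le2\sum E|X_t|^q$ for independent centered variables and $1\le q\le2$. Applying it for each $y$ and integrating, we obtain

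$$E\int|(Q_{l,j}-Q_{l,\infty})h|^q\,d\bar\mu_l\le C2^{-j(q-1)}\int|h|^q\,d\mu_l.\tag{3.3}$$

Set $\Delta_{l,0}=Q_{l,0}$ and $\Delta_{l,j}=Q_{l,j}-Q_{l,j-1}$ for $j\ge1$. By (3.2) and (3.3), the bound (3.3) also holds for $\Delta_{l,j}h$.

Now let each operator with first index $l$ act on the $l$th variable of $f$. Set $Q_{\mathbf j}=\prod_lQ_{l,j_l}$, $Q_\infty=\prod_lQ_{l,\infty}$ and $\Delta_{\mathbf j}=\prod_l\Delta_{l,j_l}$. Write $\bar\mu=\bar\mu_1\times\cdots\times\bar\mu_L$ and $\|h\|_*=(E\int|h|^qd\bar\mu)^{1/q}$. Operators with different $l$ are independent, so by Fubini's theorem the univariate bounds can be applied to one variable at a time. This gives

$$\|\Delta_{\mathbf j}f\|_*\le C2^{-\lambda|\mathbf j|/2}.$$

The sum of $\Delta_{\mathbf j}f$ over $\mathbf j\in\{0,\dots,i\}^L$ is $Q_{(i,\dots,i)}f$. Replacing $Q_{l,i}$ by $Q_{l,\infty}$ for one $l$ at a time, we see from (3.2) and (3.3) that this sum converges to $Q_\infty f$ in $\|\cdot\|_*$. Therefore

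$$\Big\|Q_\infty f-\sum_{|\mathbf j|\le J}\Delta_{\mathbf j}f\Big\|_*\le C\sum_{i>J}(i+1)^{L-1}2^{-\lambda i/2}\le C(J+1)^{L-1}2^{-\lambda J/2}.\tag{3.4}$$

Let $v$ be the Lebesgue density of $\bar\mu$. The functions $v$, $Q_{\mathbf j}f$ and $Q_\infty f$ depend only on $\mathbf y$, and $vQ_\infty f=\Pi_KP$. By Condition 1, $vQ_{\mathbf j}f$ is a constant multiple of (1.3) with $\mathbf r=2^{\mathbf j}$ and

$$b_s(\mathbf x_s)=a_s\big((U_{l,k_l,t_l})_{l\in s}\big),\qquad w_{l,x_l}(y)=K\mu_l(I_{k_l})\,\kappa(y,U_{l,k_l,t_l}).$$

The sum in (3.4) is a linear combination of the $Q_{\mathbf j}f$ with $|\mathbf j|\le J$, so its product with $v$ belongs to $V_{K,J}$. Since $E\|vh\|\le\|h\|_*$, some realization of this product satisfies the first bound of the lemma.

For the second bound, average $R$ independent copies of $Q_{\mathbf 0}f$. Each has mean $Q_\infty f$ and has $\|\cdot\|_*$ norm at most $C$. By the von Bahr–Esseen inequality, the average is within $CR^{-\lambda/2}$ of $Q_\infty f$ in that norm. Its product with $v$ lies in $V'_{K,R}$. □

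Let $N_i(s)$ be the number of observed $l$ with $\rho(s,l)\le i$, and set

$$F_s(\mathbf r)=\min_{i\ge0}\ K^{N_i(s)}\prod_{l:\,\rho(s,l)=i}r_l,$$

where an empty product equals 1.

**LEMMA 3.2.** *Regard (1.3) as a polynomial map from the entries of the arrays $b_s$ and the coefficients of the $w_{l,x_l}$ into $G_K$. Its differential has rank at most $(m+1)^N\sum_{s\in\mathcal S}F_s(\mathbf r)$ at every point.*

PROOF. Fix $s$ and $i$, and set $B=\{l:\rho(s,l)\le i\}$ and $B'=\{l:\rho(s,l)=i\}$. A member of $\mathcal S$ that meets $B\setminus B'$ is contained in $B$. Consequently, for fixed $\mathbf x_{B'}$, the sum in (1.3) splits:

$$g=\sum_{\mathbf x_{B'}}g^{\rm in}_{\mathbf x_{B'}}\;g^{\rm out}_{\mathbf x_{B'}}.$$

The inner factor collects the arrays indexed by subsets of $B$ and the functions $w_{l,x_l}$ with $l\in B$, summed over $\mathbf x_{B\setminus B'}$. The outer factor collects everything else, summed over the $x_l$ with $l\notin B$.

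Let $N'$ be the number of observed indices in $B'$. The inner factor is a tensor product spline in $N_i(s)$ variables that vanishes unless $y_l\in I_{k_l}$ for each observed $l\in B'$. It therefore lies in a fixed space of dimension $(m+1)^{N_i(s)}K^{N_i(s)-N'}$. There are $K^{N'}\prod_{l\in B'}r_l$ values of $\mathbf x_{B'}$.

Now vary only $b_s$ and the functions $w_{l,x_l}$ with $l\in s$. The outer factors do not change, so $g$ stays in a linear space of dimension at most $(m+1)^NK^{N_i(s)}\prod_{l\in B'}r_l$. The partial derivatives with respect to these parameters lie in the same space. Every parameter belongs to such a block for some $s$. Minimizing over $i$ and summing over $s$ completes the proof. □

**LEMMA 3.3.** *Let $D=D(K,n)$. If $D<n$ and $(r_1\cdots r_L)^\lambda\le n/D$, then $F_s(\mathbf r)\le D$ for all $s\in\mathcal S$.*

PROOF. Set $N_\infty=\max_iN_i(s)$. Taking $i$ large shows that $1\le F_s(\mathbf r)\le K^{N_\infty}$. We may thus assume that $K\ge2$ and $N_\infty\ge1$, and write $F_s(\mathbf r)=K^\beta$ with $0\le\beta\le N_\infty$. Define

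$$\phi(x)=\sum_{i\ge0}(x-N_i(s))_+,\qquad 0\le x\le N_\infty.$$

By the definition of $F_s$, we have $\prod_{\rho(s,l)=i}r_l\ge K^{(\beta-N_i(s))_+}$ for each $i$. Hence

$$r_1\cdots r_L\ge K^{\phi(\beta)}.\tag{3.5}$$

List the observed indices at finite distance from $s$ in order of increasing distance. Given $x\in[0,N_\infty]$, set $K_l=K$ for the first $\lfloor x\rfloor$ of them, $K_l=K^{x-\lfloor x\rfloor}$ for the next, and $K_l=1$ for the rest. Then $\prod K_l=K^x$ and

$$\prod_lK_l^{\rho(s,l)}=\prod_{i\ge0}\ \prod_{l:\,\rho(s,l)>i}K_l=K^{\phi(x)}.$$

By (2.3), therefore, $K^x>D$ implies that $K^{x+\lambda\phi(x)}>n$.

Suppose that $D=K^{\beta_0}$ with $\beta_0<\beta$. Letting $x\downarrow\beta_0$ gives $K^{\lambda\phi(\beta_0)}\ge n/D>1$. Thus $\phi(\beta_0)>0$, and hence $\phi(\beta)>\phi(\beta_0)$. Now (3.5) yields $(r_1\cdots r_L)^\lambda>n/D$, contrary to assumption. □

## 4. Estimation.

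We first show that the rank in Lemma 3.2 controls the statistical error, however large the number of parameters may be. We then estimate $\Pi_KP$ for each $K$ and combine the results.

For $V\subset G_K$, let $\mathcal B(V)$ be the class of sets $\{g>g'\}$ with $g,g'\in V$.

**LEMMA 4.1.** *Let $V\subset G_K$ be the image of a Euclidean space under a polynomial map of degree at most $p$ whose differential everywhere has rank at most $D$, where $p,D\ge1$. Then the Vapnik–Chervonenkis (VC) dimension of $\mathcal B(V)$ is at most $C_pD$, where $C_p$ depends only on $p$.*

PROOF. The differences $g-g'$ form the image of a polynomial map $\Phi$ of degree at most $p$ whose differential has maximal rank $k\le2D$. Extend $\Phi$ to complex arguments. Its maximal rank is still $k$, since the minors of order $k+1$ vanish identically.

We use two standard facts about a complex polynomial map [see Mumford (1976), Chapters 2 and 3]. First, the Zariski closure of its image is an irreducible variety whose dimension equals the maximal rank of the differential. Second, the image is dense in that variety in the Euclidean topology.

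Restrict $\Phi$ to a $k$-dimensional complex affine subspace on which its differential is injective at some point, and regard the restriction as a map $\Phi_0$ on $\mathbb C^k$. The varieties associated with $\Phi_0$ and $\Phi$ are irreducible, nested and of equal dimension, so they coincide. Hence every difference $g-g'$ is a limit in $G_K$ of functions $\operatorname{Re}\Phi_0(\zeta)$ with $\zeta\in\mathbb C^k$.

Suppose that $\mathcal B(V)$ shatters $\mathbf y_1,\dots,\mathbf y_h$. For given $g,g'$ and sufficiently small $\delta>0$, the number $g(\mathbf y_i)-g'(\mathbf y_i)-\delta$ is positive when $\mathbf y_i\in\{g>g'\}$ and negative otherwise. It follows that the $h$ polynomials

$$\operatorname{Re}\Phi_0(\zeta)(\mathbf y_i)-\delta,\qquad 1\le i\le h,$$

in $k'=2k+1$ real variables realize all $2^h$ patterns of strict signs.

By Theorem 3 of Warren (1968), $h\ge k'$ polynomials of degree at most $p$ in $k'$ real variables realize at most $(4eph/k')^{k'}$ such patterns. Thus either $h<k'$ or $2^{h/k'}\le4ep\,h/k'$. In both cases $h\le C_pD$. □

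**LEMMA 4.2.** *Let $V\subset G_K$ be nonempty, and let $\mathcal B(V)$ have VC dimension at most $h$, where $h\ge1$. Then there is an estimate $\hat g\in V$ such that, for every $P$,*

$$E\|\hat g-\Pi_KP\|\le5\inf_{g\in V}\|g-\Pi_KP\|+C\sqrt{h/n}.$$

PROOF. By passing to a dense subset, we may take $V$ to be countable. Set $|g|_{\mathcal B}=\sup_{B\in\mathcal B(V)}|\int_Bg|$. Then $|g|_{\mathcal B}\le\|g\|$ for all $g$, and $\|g-g'\|\le2|g-g'|_{\mathcal B}$ for $g,g'\in V$.

Let $P_n$ be the empirical distribution, and let $\hat g$ be the first member of $V$ that minimizes $|g-\Pi_KP_n|_{\mathcal B}$ to within $1/n$. For any $g\in V$, we have $\|\hat g-g\|\le4|g-\Pi_KP_n|_{\mathcal B}+2/n$. Therefore

$$\|\hat g-\Pi_KP\|\le5\|g-\Pi_KP\|+4|\Pi_K(P_n-P)|_{\mathcal B}+2/n.$$

Given the sample, draw $\mathbf X_i$ independently and uniformly from the cube of side $1/K$ containing $\mathbf Y_i$. Then $\int_B\Pi_KP_n$ is the conditional expectation of $n^{-1}\sum_i\kappa(\mathbf X_i,\mathbf Y_i)1_B(\mathbf X_i)$. Since $\kappa$ is bounded, Jensen's inequality, symmetrization and the contraction principle give

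$$E|\Pi_K(P_n-P)|_{\mathcal B}\le C\,E\sup_B\Big|n^{-1}\sum_i\epsilon_i1_B(\mathbf X_i)\Big|,$$

where the $\epsilon_i$ are independent random signs. For a class of VC dimension at most $h$, the last expectation is at most a universal constant times $\sqrt{h/n}$ [see Devroye and Lugosi (2001), Chapters 3 and 4]. □

To define the estimate $\hat g_K$ of $\Pi_KP$, split the sample into two nearly equal parts. With the first part, apply Lemma 4.2 to each of the sets

$$\{0\},\qquad G_K,\qquad V_{K,J}\ \ (0\le J\le n),\qquad V'_{K,R}\ \ (1\le R\le n),$$

for every hierarchical model on $\{1,\dots,L\}$. This produces at most $Cn$ candidates. With the second part, apply Lemma 4.2 to the finite set of candidates, and call the result $\hat g_K$.

**LEMMA 4.3.** *For every $P$ and every $P'\in\mathcal P$,*

$$E\|\hat g_K-\Pi_KP\|\le C\|P-P'\|+Ce_K,$$

*where $e_K$ may be taken to be either*

$$(\log n)^L\sqrt{D(K,n)/n}\tag{4.1}$$

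*or*

$$\min\big\{1,\ (K^d/n)^\tau,\ (K^N/n)^{1/2}\big\}+\sqrt{(\log n)/n}.\tag{4.2}$$

PROOF. The class of sets used in the second stage has at most $Cn^2$ members, so its VC dimension is at most $C\log n$. Let $V$ be any set used in the first stage, and let $h\ge1$ bound the VC dimension of $\mathcal B(V)$. Two applications of Lemma 4.2, together with (3.1), bound the risk by

$$C\Big(\|P-P'\|+\inf_{g\in V}\|g-\Pi_KP'\|+\sqrt{h/n}+\sqrt{(\log n)/n}\Big).\tag{4.3}$$

Write $D=D(K,n)$. If $D=n$, or if $n$ is bounded, then $V=\{0\}$ gives (4.1). Otherwise, let $J$ be the largest integer with $2^{\lambda J}\le n/D$. Then $0\le J\le C\log n$, and $J\le n$ for large $n$.

By Lemmas 3.2 and 3.3, $V_{K,J}$ is the image of a polynomial map of degree at most $\#(\mathcal S)+N$ whose differential has rank at most $C(J+1)^LD$. Lemma 4.1 gives $h\le C(J+1)^LD$. By Lemma 3.1, the infimum in (4.3) is at most $C(J+1)^{L-1}\sqrt{D/n}$. This proves (4.1).

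The first and third terms of the minimum in (4.2) come from $V=\{0\}$ and $V=G_K$. For the second, we may assume that $K^d\le n$. Take $V=V'_{K,R}$ with $R=\lceil(n/K^d)^{1/(1+\lambda)}\rceil$. Since $F_s(1,\dots,1)\le K^d$, Lemmas 3.2 and 4.1 give $h\le CRK^d$. Both $\sqrt{h/n}$ and the approximation error $CR^{-\lambda/2}$ are then at most $C(K^d/n)^\tau$. □

The integral of $\Pi_KP$ over a cube $I_{k_1}\times\cdots\times I_{k_N}$ is the probability of that cube. Thus (4.1) proves the upper bound in Theorem 2.3.

PROOF OF THEOREM 2.1. Let $K$ run through $1,2,4,\dots,\bar K$, where $n/2<\bar K\le n$. With $\Pi_{1/2}=0$, define

$$\hat f=\sum_K(\Pi_K-\Pi_{K/2})\,\hat g_K .$$

Let $\psi\in\Psi_\gamma$. On each cube of side $1/K$, the function $\psi$ is within $CK^{-\gamma}$ of a Taylor polynomial of degree at most $m$. The projection $\Pi_K$ acts cube by cube, reproduces such polynomials and is bounded in the supremum norm. Hence $\sup|\psi-\Pi_K\psi|\le CK^{-\gamma}$.

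Since the spaces $G_K$ are nested,

$$\hat f-\Pi_{\bar K}P=\sum_K(\Pi_K-\Pi_{K/2})(\hat g_K-\Pi_KP).$$

Moving the projections onto $\psi$ by (3.1), we obtain

$$\|\hat f-P\|_{-\gamma}\le C\sum_KK^{-\gamma}\|\hat g_K-\Pi_KP\|+Cn^{-\gamma}.$$

Now $\alpha\le\gamma/d\le\gamma$, because $\theta\ge1-2\gamma/d$. Also, $\sum_KK^{-\gamma}\le C$. By Lemma 4.3, it remains only to bound $\sum_KK^{-\gamma}e_K$. With the choice (4.1), each term is at most $(\log n)^Ln^{-\alpha}$ by (2.4), and there are at most $C\log n$ terms. This proves the first assertion.

In cases (i) and (ii), use (4.2). Its last term is negligible, since $\theta>0$ in both cases. In case (i),

$$\sum_KK^{-\gamma}\min\{1,(K^d/n)^\tau\}\le Cn^{-\gamma/d}\le Cn^{-\alpha}.$$

In case (ii), set $W=d+(1+\lambda)(N-d)$. The terms $K^{-\gamma}(K^N/n)^{1/2}$ increase geometrically, the terms $K^{-\gamma}(K^d/n)^\tau$ decrease geometrically, and the two expressions agree at $K=n^{1/W}$. The sum of their minima is therefore at most $Cn^{(N-2\gamma)/(2W)-1/2}$. This is at most $Cn^{-\alpha}$, by (2.1) with $A=\{1,\dots,N\}$. □

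## 5. Lower bounds.

We construct members of $\mathcal P$ that imitate an arbitrary small interaction among the variables in $A$, although $A$ need not belong to $\mathcal S$. The interaction is stored in the factor indexed by $s$ and passed along shortest paths by labels too fine to be detected. Lemma 5.1 computes the attenuation along the paths, Lemma 5.2 shows that the labels are undetectable, and Lemma 5.3 bounds the risk.

Fix an admissible pair $(s,A)$, and write $\rho_v=\rho(s,v)$ for $v\in A$. Let $K$ and $K_v$, $v\in A$, belong to $\{1,2,4,\dots\}$ and satisfy

$$K\ge2\max_vK_v,\qquad \prod_{v\in A}K_v^{1+\lambda\rho_v}\le n.\tag{5.1}$$

In this section $D=\prod_vK_v$, and $\mu$ is Lebesgue measure.

For each $v\in A$, choose a shortest path $l(v,0),\dots,l(v,\rho_v)$ with $l(v,0)\in s$ and $l(v,\rho_v)=v$. To position $i$ on this path we attach a pair

$$(\xi_{v,i},\sigma_{v,i})\in\{1,\dots,K_v\}\times\{-1,1\},$$

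which is a function of $z_{l(v,i)}$.

The final pair, with $i=\rho_v$, is called *visible*. Its first member is the index of the interval of length $1/K_v$ containing $z_v$, and its sign tells which half of that interval contains $z_v$. Write $\xi(\mathbf y)=(\xi_{v,\rho_v})_{v\in A}$ and $\chi(\mathbf y)=\prod_v\sigma_{v,\rho_v}$.

The remaining pairs are called *concealed*. Let $\Gamma_l$ be the set of joint values of the concealed pairs located at $l$, taken to be a single point if there are none. Let $T$ be a large multiple of $K$, and cut each coordinate axis into $T$ equal *fine intervals*. Cut each fine interval on the $l$th axis into $\#(\Gamma_l)$ equal pieces, and label these pieces bijectively by $\Gamma_l$. The label of the piece containing $z_l$ gives the concealed pairs located at $l$. Let $\pi$ denote the whole labeling.

If $\mathbf z$ is uniformly distributed on a product of fine intervals, called a *fine cube*, then the visible pairs are constant, while the concealed pairs are independent and uniformly distributed.

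If $q\ge2$, let $H_v$ be the symmetric Sylvester–Hadamard matrix of order $K_v$, with entries $\pm1$. If $q<2$, let $H_v$ be $K_v^{1/q}$ times the identity matrix of that order. In both cases,

$$K_v^{-1}H_v=K_v^{-\lambda/2}O_v,$$

where $O_v$ is symmetric and orthogonal. Under the uniform distribution, each column of $H_v$ has $L_q$ norm 1, and all columns have the same mean absolute value $h_v\le1$.

Choose $c_0\in(0,1)$ so that $(1+2c_0)^{L^2}\le M$ and $(1-c_0)^{L^2}\ge1/M$. Define the *link*

$$\Lambda_v(\xi,\sigma;\xi',\sigma')=1+c_0\big[\sigma\sigma'H_v(\xi,\xi')+|H_v(\xi,\xi')|-h_v\big].$$

Set $a=\sqrt{D/n}\prod_vK_v^{\lambda\rho_v/2}$, which is at most 1 by (5.1). For an array $u\in[-1,1]^D$ indexed by $\prod_v\{1,\dots,K_v\}$, set

$$f_{u,\pi}=\Big[1+c_0a\,u\big((\xi_{v,0})_{v\in A}\big)\prod_{v\in A}\sigma_{v,0}\Big]\prod_{v\in A}\prod_{i=1}^{\rho_v}\Lambda_v(\xi_{v,i-1},\sigma_{v,i-1};\xi_{v,i},\sigma_{v,i}).\tag{5.2}$$

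This product has $k=1+\sum_v\rho_v\le L^2$ factors. Finally, let $O=\bigotimes_vO_v^{\rho_v}$, which is an orthogonal matrix of order $D$, and set

$$\varepsilon=c_0^k\sqrt{D/n},\qquad g_u(\mathbf y)=1+\varepsilon\,(Ou)(\xi(\mathbf y))\,\chi(\mathbf y).$$

The function $g_u$ is constant on the cubes of side $1/K$.

**LEMMA 5.1.** *The average of $f_{u,\pi}$ over any fine cube equals the value of $g_u$ there. Moreover, $f_{u,\pi}$ is a density satisfying Conditions 1 and 2. It is at least $1/M$, and it is at most $M$ if $q\ge2$.*

PROOF. If $(\xi,\sigma)$ is uniformly distributed, then for any function $\phi$,

$$E\,\Lambda_v(\xi,\sigma;\xi',\sigma')=1,\qquad E\big[\sigma\phi(\xi)\Lambda_v(\xi,\sigma;\xi',\sigma')\big]=c_0K_v^{-\lambda/2}\,\sigma'\,(O_v\phi)(\xi').$$

Average (5.2) over the concealed pairs, taking one path at a time and proceeding in the order $i=0,\dots,\rho_v-1$. By these two identities, the result is $g_u$. Since $\chi$ has mean zero given $\xi$, both $g_u$ and $f_{u,\pi}$ integrate to 1.

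The first factor of (5.2) depends only on $\mathbf z_s$, and each link depends only on two adjacent variables. The first factor lies in $[1-c_0,1+c_0]$, and

$$1-c_0\le\Lambda_v\le1+2c_0|H_v|.$$

This gives Condition 1 and the lower bound on $f_{u,\pi}$. When $q\ge2$, it also gives the upper bound and hence Condition 2. When $q<2$, the average of $\Lambda_v^q$ over its first pair is at most $(1+2c_0)^q$. Bounding the first factor by $1+c_0$ and averaging in the same order as before, we find that the $L_q$ norm of $f_{u,\pi}$ is at most $(1+2c_0)^k\le M$. □

Let $P_{u,\pi}\in\mathcal P$ be the distribution of $\mathbf Y$ under $f_{u,\pi}$. Now make $\pi$ random by choosing the bijections uniformly and independently for all fine intervals on all axes.

**LEMMA 5.2.** *As $T\to\infty$ with everything else fixed,*

$$\sup_{u,\pi}\|P_{u,\pi}-g_u\|_{-\gamma}\to0\qquad\text{and}\qquad \sup_u\big\|E_\pi P_{u,\pi}^{\otimes n}-g_u^{\otimes n}\big\|\to0.$$

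PROOF. By Lemma 5.1, $P_{u,\pi}$ and $g_u$ assign the same mass to each cube of side $1/T$. The oscillation of a member of $\Psi_\gamma$ on such a cube is at most $CT^{-\min(\gamma,1)}$. This proves the first assertion.

Suppose that, on every axis, the points $\mathbf z_1,\dots,\mathbf z_n$ fall in distinct fine intervals. Under the random labeling, their concealed pairs are then independent and uniform, so

$$E_\pi\prod_if_{u,\pi}(\mathbf z_i)=\prod_ig_u(\mathbf y_i).$$

These two probability densities on $[0,1]^{Ln}$ thus agree outside a set of Lebesgue measure at most $Ln^2/T$. The one on the right is bounded uniformly in $u$ and $T$, so their $L_1$ distance tends to zero uniformly in $u$. Integrating out the hidden variables cannot increase this distance. □

**LEMMA 5.3.** *Suppose that (5.1) holds. Over the distributions $P_{u,\pi}$, with $T$ arbitrary, every estimate has maximum risk at least $cK^{-\gamma}\sqrt{D/n}$ for the loss $\|\cdot\|_{-\gamma}$, and at least $c\sqrt{D/n}$ for the loss in Theorem 2.3.*

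PROOF. We begin with a volume form of Fano's argument [compare Duchi and Wainwright (2013)]. Let $u$ be uniform on $[-1,1]^D$. Under $\mathbb P$, let the sample be drawn from $g_u$. Under $\mathbb Q$, let it be drawn from the uniform distribution, independently of $u$. Since $O$ is orthogonal, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P,\mathbb Q)\le n\sup_u\int(g_u-1)^2\le n\varepsilon^2\le D.$$

Let $\hat u$ be any $\mathbb R^D$-valued statistic, and consider the event

$$\Omega=\Big\{D^{-1}\sum_\xi|\hat u(\xi)-(Ou)(\xi)|\le\delta\Big\}.$$

The map $O$ preserves volume, and an $\ell_1$ ball of radius $\delta D$ has volume $(2\delta D)^D/D!$. Hence $\mathbb Q(\Omega)\le(e\delta)^D$. The data processing inequality gives

$$\mathbb P(\Omega)\log\frac1{\mathbb Q(\Omega)}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2\le2D.$$

With $\delta=e^{-5}$, it follows that $\mathbb P(\Omega)\le1/2$. By Lemma 5.2, for every sufficiently large $T$ there are $u$ and $\pi$ such that $\Omega$ fails with probability at least $1/3$ when the sample is drawn from $P_{u,\pi}$.

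Now let $\hat P$ be an estimate of $P$. Fix an infinitely differentiable function $\eta$ on $\mathbb R^N$ that has period 1 in each variable, vanishes near the boundary of the unit cube and has integral 1 over that cube. Apply the preceding conclusion to

$$\hat u(\xi)=\frac D\varepsilon\int_{\{\xi(\mathbf y)=\xi\}}\chi(\mathbf y)\,\eta(K\mathbf y)\,\hat P(d\mathbf y).$$

With $g_u$ in place of $\hat P$, this expression equals $(Ou)(\xi)$. Therefore, setting

$$\psi(\mathbf y)=\operatorname{sign}\big[(\hat u-Ou)(\xi(\mathbf y))\big]\,\chi(\mathbf y)\,\eta(K\mathbf y),$$

we have

$$\int\psi\,d(\hat P-g_u)=\frac\varepsilon D\sum_\xi|\hat u(\xi)-(Ou)(\xi)|>\delta\varepsilon\quad\text{outside }\Omega.\tag{5.3}$$

The function $\psi$ is infinitely differentiable, and its derivatives of each order $i\le\gamma+1$ are bounded by $CK^i$. Thus $cK^{-\gamma}\psi\in\Psi_\gamma$, and (5.3) gives $\|\hat P-g_u\|_{-\gamma}\ge cK^{-\gamma}\varepsilon$ outside $\Omega$. For large $T$, Lemma 5.2 allows $g_u$ to be replaced by $P_{u,\pi}$ at the cost of halving $c$. This proves the first bound.

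For the second, identify an estimated table with the piecewise constant function $\hat P$ having those cell masses. By Lemma 5.1, its loss under $P_{u,\pi}$ is $\|\hat P-g_u\|$. Since $\psi$ is bounded, (5.3) shows that this loss is at least $c\varepsilon$ outside $\Omega$. □

PROOF OF THEOREM 2.2. If $\theta=0$, apply Lemma 5.3 with $s=A=\{1\}$, $K_1=1$ and $K=2$. Otherwise, let $(s,A)$ attain the maximum in (2.1), and set $W=\sum_{v\in A}\omega(s,v)$. Let every $K_v$ be the largest power of two not exceeding $n^{1/W}$, and let $K=2K_v$. Then (5.1) holds, and

$$K^{-\gamma}\sqrt{D/n}\ge c\,n^{(\#(A)-2\gamma)/(2W)-1/2}=c\,n^{-\alpha}.$$

The theorem follows from Lemmas 5.1 and 5.3. □

PROOF OF THEOREM 2.3. Only the lower bound remains. Take a maximizer in (2.3), and replace each $K_v$ by the largest power of two not exceeding $\max(1,K_v/2)$. Then (5.1) holds and $D\ge4^{-N}D(K,n)$, so Lemma 5.3 applies. □

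PROOF OF COROLLARY 2.3. When $q\ge2$, we have $|H_v|=h_v=1$. Write the factors of (5.2) as $1+\phi_i$, $1\le i\le k$, where $|\phi_i|\le c_0$. Assign the $i$th factor to a vertex $l_i$ such that it involves only $l_i$ and the parents of $l_i$. Let $\chi_i=\pm1$ be determined by binary digit number $i+\log_2K$ of $z_{l_i}$. Replace $\phi_i$ by $\chi_i\phi_i$, and take $T$ to be a multiple of $2^kK$.

When $z_l$ is uniformly distributed, the signs $\chi_i$ with $l_i=l$ have mean zero and are independent of each other and of all pairs located at $l$. Hence the product of the factors assigned to $l$ integrates to 1 over $z_l$, for all values of the parents. It is therefore a conditional density, and the modified $f_{u,\pi}$ is a Bayesian network on the given graph.

The new signs are constant on fine cubes. Lemmas 5.1–5.3 thus hold as before, with $\chi$ replaced by $\chi\prod_i\chi_i$ and $K$ replaced by $2^kK$. This changes only the constant in the lower bound. □

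## REFERENCES

BARTL, D. and ECKSTEIN, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

BOS, T. and SCHMIDT-HIEBER, J. (2024). A supervised deep learning method for nonparametric density estimation. *Electron. J. Stat.* **18**.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

DUCHI, J. C. and WAINWRIGHT, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

GEIGER, D., HECKERMAN, D. and MEEK, C. (1996). Asymptotic model selection for directed networks with hidden variables. In *Proc. Twelfth Conference on Uncertainty in Artificial Intelligence* 283–290.

HAJI-ALI, A.-L., NOBILE, F. and TEMPONE, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* **132** 767–806.

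KHAVARI, B. and RABUSSEAU, G. (2021). Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

LIANG, T. (2021). How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.* **22**, Paper 228.

MUMFORD, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer, Berlin.

NILES-WEED, J. and BERTHET, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* **50** 1519–1540.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, Palaiseau.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

SMOLYAK, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

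STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–184.

VANDERMEULEN, R. A., TAI, W. M. and ARAGAM, B. (2024a). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

VANDERMEULEN, R. A., TAI, W. M. and ARAGAM, B. (2024b). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

ZHANG, Y. and KILEEL, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
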